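# Strong Convergence of Entropic Projection Methods for Stochastic Marginal Problems and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic marginal problem is a stochastic convex feasibility problem in $L^1$ whose sets prescribe marginals of a nonnegative function. Suppose that some solution has finite entropy relative to the initial point. For finitely many marginals we prove, with no other hypothesis, that averaged and cyclic entropic projections converge in norm. In particular, iterative proportional fitting converges on every probability space to the solution of least relative entropy. For measurable families of marginals on countably generated spaces we prove almost sure norm convergence of two methods. One uses exact projections and a slowly growing sample, and the other averages projections whose multipliers are capped. Inconsistent problems with finitely many positive marginals are treated under an additional domination condition. Two examples show that cyclic projections can diverge if the entropy hypothesis is dropped, or if marginals are replaced by general linear constraints.

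**Keywords:** Stochastic convex feasibility problem, Bregman projection, Negentropy, Iterative proportional fitting, Sinkhorn algorithm, X-ray transform.

## 1 Introduction

**1.1** The *stochastic convex feasibility problem* (SCFP) of Butnariu and Flåm [3] asks for a point lying in almost all members of a measurable family of closed convex sets. We study the following instance, which we call the *stochastic marginal problem*: *Let $(T,\Sigma,\lambda)$ and $(\Omega,\mathcal A,\mu)$ be probability spaces. For each $\omega\in\Omega$, let $E_\omega$ be the conditional expectation onto a $\sigma$-algebra $\Sigma_\omega\subseteq\Sigma$, and let $v_\omega\in L^1_+=L^1_+(\lambda)$ be $\Sigma_\omega$-measurable. Find an almost common point of the sets*

$$Q_\omega=\{x\in L^1_+ : E_\omega x=v_\omega\}.$$

We write $Q$ for the set of solutions. If $\Sigma_\omega$ is generated by a map, then $Q_\omega$ prescribes the image of the measure $x\,d\lambda$ under that map. Coordinate maps give the problem of finding a joint density with given marginals. Orthogonal projections of $\mathbb R^n$ onto hyperplanes give the inversion of the x-ray transform.

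The Bregman distance $D$ of the negentropy is the relative entropy, and the corresponding projection onto $Q_\omega$ is

$$\Pi_\omega x=x\cdot\frac{v_\omega}{E_\omega x}. \tag{1}$$

**1.2** Butnariu, Iusem and Burachik [4] asked for Bregman projection algorithms that solve SCFPs, weakly or strongly, outside Hilbert spaces. Their *Algorithm B* replaces the current point by the average of its projections. Their *Algorithm A* projects onto an aggregate of the violated constraints, and for two sets it reduces to alternating projections. Their theorems require a reflexive space and give strong convergence only under a further condition on the generated sequence. For the negentropy they cover $\mathbb R^n$, as does the earlier paper [2], but not $L^1$.

In $L^1$ their question contains an older one. Applying the projections (1) cyclically is the *iterative proportional fitting procedure* (IPFP) of Deming and Stephan [8], also called Sinkhorn's algorithm. Kullback [14] considered it for densities. Csiszár [6] proved convergence for finite $T$ and arbitrary linear constraints, by an argument that depends on compactness. The conjecture that IPFP converges on general spaces is recorded by Rüschendorf [20], who verified it for two marginals under regularity conditions.

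Later convergence theorems assume integrability or growth conditions on the logarithm of the initial point [10, 17]. For several marginals, [5, 9] assume a product space and a bounded logarithm. A related method for convex sets is analyzed under additional hypotheses in [1]. Léger [15] showed that, for two marginals, the marginal errors decay without such conditions, but this does not give convergence of the iterates. Random Bregman projections for SCFPs in finite dimension are treated in [13].

Thus two questions arise: *Do entropic projection methods converge in $L^1$ without regularity assumptions on the marginal problem? Does Csiszár's theorem for linear constraints extend to infinite spaces?*

**1.3** We answer the first question affirmatively for the methods listed below, and the second negatively. Our basic hypothesis is

$(F)$ *There exists $z\in Q$ such that $D(z,x^0)<\infty$, where $x^0\in L^1_+$ is the initial point.*

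It says only that the problem of minimizing $D(\cdot,x^0)$ over $Q$ has a finite value.

- If $\Omega$ is finite and $(F)$ holds, then Algorithm B, IPFP, and the remotest-set and random versions of IPFP converge in norm to solutions (Theorem 4.1). The $\sigma$-algebras and their number are arbitrary. The sequential methods converge to the solution of least relative entropy, which proves the conjecture above.
- If $\Omega$ is arbitrary, and $(F)$ and the measurability conditions of Section 5.1 hold, then exact projections onto a slowly growing sample of the sets converge almost surely (Theorem 5.2). Algorithm B and its sampled versions also converge, provided that the multiplier in (1) is capped at a constant $M>1$ (Theorem 5.4).
- For finitely many positive, possibly inconsistent, marginals, Algorithm B converges to a best fit. Here we assume that some best fit has finite relative entropy and marginals dominated by a multiple of the data (Theorem 4.2).
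- Alternating projections onto two closed linear families on a countable set can diverge at every point, although $(F)$ holds (Theorem 6.1).

**1.4** The logarithm of $x^n/x^l$ is a sum of $n-l$ increments. We integrate all of them against one late iterate whose squared residual is $o(1/n)$. This device is known from Hilbert space arguments of Jones [12] and of Hanke, Neubauer and Scherzer [11]. Related pairings of potentials with marginal errors occur in [10, 20].

The obstacle here is that the increments are unbounded. Our main observation is that one can delete the part of $x^n$ on which some marginal exceeds four times its target. The deleted mass is of the order of the *squared* residual, so the residual keeps its order, and the remaining function integrates all the increments well. For sampled averages we also use a change of measure of the kind familiar from PAC-Bayesian martingale inequalities [21].

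**1.5** Section 2 collects the facts we need about entropic projections. Section 3 proves the basic convergence criterion. Sections 4 and 5 deal with finite and general families, respectively. Section 6 contains the counterexamples and two applications.

## 2 Entropic projections

**2.1** Unmarked integrals are over $T$ with respect to $\lambda$, relations between functions hold almost everywhere, and $\|\cdot\|$ is the norm of $L^1$. For $a,b\ge0$ put $\varphi(a,b)=a\log(a/b)-a+b$, where $\varphi(0,b)=b$ and $\varphi(a,0)=+\infty$ for $a>0$. This function is convex and lower semicontinuous, and $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$. For $x,y\in L^1_+$ define

$$D(y,x)=\int\varphi(y,x),\qquad H(y,x)=\Big(\int(\sqrt y-\sqrt x)^2\Big)^{1/2}.$$

The Hellinger distance $H$ is a complete metric on $L^1_+$ which induces the norm topology, and $H^2$ is convex. For every conditional expectation $E$ we have

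$$H(Ey,Ex)^2\le H(y,x)^2\le D(y,x). \tag{2}$$

The first inequality follows from the conditional Cauchy–Schwarz inequality.

Note that $Ez>0$ on $\{z>0\}$. Also, if $D(z,x)<\infty$, then $x>0$ on $\{z>0\}$, and hence $Ex>0$ on $\{Ez>0\}$. The ratio $v_\omega/E_\omega x$, and every similar ratio of marginals, is defined to be zero where its numerator vanishes.

**2.2** The next result is the usual Pythagorean identity [6], with a cap allowed.

**Lemma.** *Let $E$ be a conditional expectation, $x,y\in L^1_+$, $u=Ex$ and $v=Ey$. Suppose that $u>0$ on $\{v>0\}$. Let $M\in(1,\infty]$ and $s=\min(v/u,M)$. Then*

$$D(y,x)=D(y,xs)+\Delta,\qquad \Delta:=\int(v\log s-us+u)\ge c_M H(v,u)^2, \tag{3}$$

*where $c_M>0$ depends only on $M$. If $M=\infty$, then $\Delta=D(v,u)$.*

**Proof.** We have $\int xs=\int us\le\int v$ and

$$\varphi(y,x)=\varphi(y,xs)+y\log s-xs+x.$$

The negative part of $y\log s$ is integrable, because $\int y(\log s)^-=\int v(\log s)^-\le\int u$. Integration gives the identity.

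Where $v\le Mu$, the integrand of $\Delta$ equals $\varphi(v,u)$. Elsewhere it is at least $(\log M-1+1/M)\,v$, and there $v\ge(\sqrt v-\sqrt u)^2$. ∎

With $M=\infty$, the lemma shows that (1) minimizes $D(\cdot,x)$ over $Q_\omega$.

**2.3** For methods that use one set at each step, (3) identifies the limit.

**Lemma.** *Assume $(F)$. Suppose that $D(y,x^k)=D(y,x^{k+1})+\Delta_k$ for all $y\in Q$ and all $k$, with $\Delta_k\ge0$ independent of $y$. If $x^*\in Q$ and $D(x^*,x^k)\to0$, then $x^*$ is the unique minimizer of $D(\cdot,x^0)$ over $Q$.*

**Proof.** Summation gives $D(x^*,x^0)=\sum_k\Delta_k\le D(y,x^0)$ for every $y\in Q$. The minimum is finite by $(F)$, so uniqueness follows from strict convexity. ∎

We denote this minimizer by $\Pi_Qx^0$.

## 3 A criterion for strong convergence

**3.1** We first majorize the logarithm of an average of multipliers by a sum in which each term involves only one multiplier. Put $\theta(\xi)=\xi$ for $\xi\le1$ and $\theta(\xi)=1+\log\xi$ for $\xi\ge1$. Put also

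$$\psi(r)=\log r-1+\frac1r\ \ge\ (1-r^{-1/2})^2\qquad(r>0).$$

**Lemma.** *Let $a_i,r_i\ge0$ be finitely many numbers with $\sum a_i\le1$. Set $g=\sum a_ir_i$ and $h_i=\theta(a_i(r_i-1))$.*

*(i) We have $h_i\ge-1$ and $\log g\le\sum h_i$.*

*(ii) Suppose that $\sum a_i=1$ and all $r_i>0$, and set $\Gamma=\log g+\sum a_i/r_i-1$. Then $\Gamma\ge\sum a_i\psi(r_i)\ge0$. Moreover, for every $i$ and every $p\in[0,4]$,*

$$p\,h_i\le a_i\Big(1-\frac1{r_i}\Big)+100\,\Gamma+(p-1)^2. \tag{4}$$

**Proof.** (i) Let $\xi_i=a_i(r_i-1)\ge-1$ and $J=\{i:\xi_i>1\}$. Put $N=\sum_{i\notin J}\xi_i\ge-1$ and $P=\prod_{i\in J}\xi_i\ge1$. Then

$$g\le1+N+\sum_{i\in J}\xi_i\le(1+N+|J|)P\le e^{N+|J|}P=\exp\sum h_i.$$

(ii) Direct computation and the inequality $\sum a_i/r_i\ge1/g$ give

$$\Gamma=\sum a_i\psi(r_i)+\sum a_i\psi(g/r_i),\qquad\Gamma\ge\psi(g). \tag{5}$$

Fix $i$ and omit it from the notation. We use that $(1-2^{-1/2})^2>1/12$.

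Suppose that $g>2$. Then $\Gamma>1/12$, so $\log g+a/r\le\Gamma+1\le13\Gamma$. Since $\xi\le g$, we have $h\le1+\log g$. Consequently,

$$ph-a(1-1/r)\le4+4(\log g+a/r)\le100\,\Gamma.$$

Suppose now that $g\le2$, and put $b=a(r-1)^2/r$. If $r\le4$, then

$$b=a(\sqrt r+1)^2(1-r^{-1/2})^2\le9a\psi(r).$$

If $r>4$, then $\psi(g/r)\ge(r/g)(1-\sqrt{g/r})^2\ge r/24$, so $b\le ar\le24a\psi(g/r)$. In both cases (5) gives $b\le24\Gamma$. Finally,

$$h\le\xi=a(1-1/r)+b,\qquad h^2\le\xi^2=arb\le2b.$$

Therefore $ph\le h+h^2+(p-1)^2\le a(1-1/r)+72\Gamma+(p-1)^2$. ∎

**3.2** We now describe a scheme general enough for Sections 4 and 5.2. Let $E_i$, $i\in I$, be conditional expectations onto $\sigma$-algebras $\Sigma_i$, where $I$ is the union of finite sets $I_0\subseteq I_1\subseteq\cdots$. Fix $z,x^0\in L^1_+$ with $D(z,x^0)<\infty$, and put $z_i=E_iz$.

Fix an integer $m$. At step $k$, choose a set $J_k\subseteq I_k$ with at most $m$ elements, and nonnegative $\Sigma_i$-measurable functions $a_{k,i}$, $i\in J_k$, such that

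$$\sum_{i\in J_k}a_{k,i}\le1,\quad\text{with equality on }\{z>0\}. \tag{6}$$

Define

$$r_{k,i}=\frac{z_i}{E_ix^k},\qquad g_k=\sum_{i\in J_k}a_{k,i}r_{k,i},\qquad x^{k+1}=x^kg_k, \tag{7}$$

and

$$d_k=D(z,x^k)-D(z,x^{k+1}),\qquad \delta_k=\sum_{i\in I_k}H(E_ix^k,z_i)^2.$$

**Proposition.** *(i) The sequence (7) is well-defined, $\int x^k=\int z$ for $k\ge1$, and*

$$d_k\ge\sum_{i\in J_k}\int a_{k,i}\,\varphi(z_i,E_ix^k),\qquad\sum_kd_k\le D(z,x^0). \tag{8}$$

*(ii) If $\liminf_k k\delta_k=0$, then there exists $x^*\in L^1_+$ such that $E_ix^*=z_i$ for all $i\in I$, $D(x^*,x^k)\to0$ and $\|x^k-x^*\|\to0$.*

**Proof.** (i) Suppose inductively that $D(z,x^k)<\infty$. Sums over $i$ run over $J_k$. By Section 2.1, $r_{k,i}$ is finite, and it is positive on $S_i:=\{z_i>0\}\supseteq\{z>0\}$. Conditioning on $\Sigma_i$ gives

$$\int x^{k+1}=\sum_i\int a_{k,i}z_i=\int z,\qquad \int_{\{z>0\}} z\,\frac{a_{k,i}}{r_{k,i}}=\int_{S_i}a_{k,i}x^k. \tag{9}$$

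On $\{z>0\}$, let $\Gamma_k$ be the quantity of Lemma 3.1(ii) formed from $a_{k,i}$ and $r_{k,i}$. Since $\Gamma_k\ge0$, (9) shows that $z\log g_k$ has an integrable lower bound. Hence $D(z,x^{k+1})<\infty$, and

$$d_k=\int z\log g_k+\int x^k-\int z=\int z\Gamma_k+e_k,\qquad e_k:=\int x^k-\sum_i\int_{S_i}a_{k,i}x^k. \tag{10}$$

By Lemma 3.1(ii) and (6), respectively,

$$\int z\Gamma_k\ge\sum_i\int_{S_i}a_{k,i}\varphi(z_i,E_ix^k),\qquad e_k\ge\sum_i\int_{T\setminus S_i}a_{k,i}E_ix^k\ge0.$$

Adding these gives the first inequality in (8). The second follows by telescoping.

(ii) The proof has three stages.

(I) *Trimming an iterate.* Fix $n\ge2$. Let $y^n$ be zero on $\bigcup_{i\in I_n}\{E_ix^n>4z_i\}$ and equal to $x^n$ elsewhere. On the $\Sigma_i$-measurable set $\{E_ix^n>4z_i\}$ we have $E_ix^n\le4(\sqrt{E_ix^n}-\sqrt{z_i})^2$. Therefore

$$H(x^n,y^n)^2=\int(x^n-y^n)\le4\delta_n. \tag{11}$$

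For $i\in I_n$, the inequality $y^n\le x^n\mathbf 1_{\{E_ix^n\le4z_i\}}$ implies $E_iy^n\le4z_i$. Thus $E_iy^n=p_iz_i$ for a $\Sigma_i$-measurable function $p_i$ with values in $[0,4]$. By (2) and (11), $H(E_iy^n,z_i)\le3\sqrt{\delta_n}$. Since $(\sqrt{p_i}+1)^2\le9$, we obtain

$$\int z(p_i-1)^2\le9H(E_iy^n,z_i)^2\le81\delta_n. \tag{12}$$

(II) *Integrating the earlier increments.* Let $1\le k<n$. For $i\in J_k$ put $h_{k,i}=\theta(a_{k,i}(r_{k,i}-1))$. This function is $\Sigma_i$-measurable and bounded below, so

$$\int y^nh_{k,i}=\int zp_ih_{k,i}.$$

Since $\int x^k=\int z$, (9) gives $\sum_i\int_{\{z>0\}} za_{k,i}(1-1/r_{k,i})=e_k$. Combining this with (4), (10) and (12), we get

$$\sum_i\int y^nh_{k,i}\le e_k+100m\int z\Gamma_k+81m\delta_n\le100m\,d_k+81m\,\delta_n.$$

Let $1\le l<n$. On $\{y^n>0\}$, Lemma 3.1(i) gives

$$\log\frac{y^n}{x^l}=\sum_{k=l}^{n-1}\log g_k\le\sum_{k=l}^{n-1}\sum_{i\in J_k}h_{k,i}.$$

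Also, $\int x^l-\int y^n\le4\delta_n$ by (11). Hence

$$D(y^n,x^l)\le\rho_l+(81mn+4)\delta_n,\qquad\rho_l:=100m\sum_{k\ge l}d_k. \tag{13}$$

(III) *Passing to the limit.* Let $n\to\infty$ along a subsequence on which $n\delta_n\to0$. From (2), (13) and the triangle inequality we obtain

$$H(x^l,x^j)\le\sqrt{\rho_l}+\sqrt{\rho_j}\qquad(l,j\ge1).$$

Since $\rho_l\to0$, the whole sequence $\{x^k\}$ converges in norm to some $x^*$. Along the subsequence $\delta_n\to0$, so $E_ix^*=z_i$ for every $i\in I$, and $y^n\to x^*$ by (11). Fatou's lemma, applied in (13) along a further subsequence converging almost everywhere, gives $D(x^*,x^l)\le\rho_l$. ∎

## 4 The Algorithm B for finitely many marginals

**4.1** Let $\Omega=\{1,\dots,m\}$, with $\mu(\{i\})=\mu_i>0$. Given probability vectors $(w_{k,i})_{i\le m}$, consider

$$x^{k+1}=\sum_{i=1}^mw_{k,i}\,\Pi_ix^k. \tag{14}$$

The choice $w_{k,i}=\mu_i$ is Algorithm B. Unit vectors taken in cyclic order give IPFP. Both fall under case (a) below.

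**Theorem.** *Assume $(F)$ and one of the following:*

*(a) There are $c>0$ and an integer $N$ such that, in any $N$ consecutive steps, every index receives weight at least $c$ at least once.*

*(b) At every step, $x^{k+1}=\Pi_ix^k$ for an index $i$ maximizing $D(v_i,E_ix^k)$.*

*(c) At every step, $x^{k+1}=\Pi_{i_k}x^k$, where the indices $i_k$ are independent with law $\mu$.*

*Then, almost surely in case (c), there exists $x^*\in Q$ such that*

$$D(x^*,x^k)\to0\qquad\text{and}\qquad\|x^k-x^*\|\to0.$$

*If every step uses a single index, then $x^*=\Pi_Qx^0$.*

**Proof.** Apply Proposition 3.2 with $z$ as in $(F)$, $I_k=J_k=\Omega$ and $a_{k,i}=w_{k,i}$. By (8),

$$d_k\ge\sum_iw_{k,i}D(v_i,E_ix^k)\ge\sum_iw_{k,i}H(v_i,E_ix^k)^2. \tag{15}$$

It suffices to prove $\sum\delta_k<\infty$, since this implies $\liminf k\delta_k=0$.

In case (a), note that $H(\Pi_ix^k,x^k)=H(v_i,E_ix^k)$. Convexity of $H^2$ and (15) then give $H(x^{k+1},x^k)^2\le d_k$. For given $k$ and $i$, choose $j\in[k,k+N)$ with $w_{j,i}\ge c$. By (2),

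$$H(E_ix^k,v_i)\le\sqrt{d_j/c}+\sum_{l=k}^{j-1}\sqrt{d_l}.$$

Thus $\delta_k$ is at most a constant times $d_k+\dots+d_{k+N-1}$.

In case (b), (15) gives $\delta_k\le md_k$. In case (c) it gives $\mathbb E\delta_k\le\mathbb Ed_k/\min_i\mu_i$, so $\sum\delta_k$ has finite expectation. The last assertion follows from Lemmas 2.2 and 2.3. ∎

**4.2** Algorithm B is also meant for inconsistent problems, where the aim is to minimize the averaged distance to the sets [4, Section 5.5]. In our setting this is

$$\Upsilon(x)=\sum_i\mu_iD(v_i,E_ix).$$

For finite $T$, convergence belongs to the theory of Csiszár and Tusnády [7]. The variable weights allowed in (6) give the following result for general $T$.

**Theorem.** *Suppose that all $v_i>0$. Assume that $\Upsilon$ has a minimizer $z$ over $L^1_+$ such that $D(z,x^0)<\infty$ and $E_iz\le Lv_i$ for some constant $L$ and all $i$. Then Algorithm B converges in norm to a minimizer $x^*$ of $\Upsilon$, and $D(x^*,x^k)\to0$.*

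**Proof.** We have $\Upsilon(z)\le\Upsilon(\sum_iv_i)<\infty$, so $z_i=E_iz>0$. Put $a_i=\mu_iv_i/z_i\ge\mu_i/L$. For $A\in\Sigma$ and $s>0$,

$$0\le\frac{\Upsilon(z+s\mathbf 1_A)-\Upsilon(z)}s=\lambda(A)-\sum_i\mu_i\int\frac{v_i}s\log\Big(1+\frac{sE_i\mathbf 1_A}{z_i}\Big).$$

Monotone convergence as $s\searrow0$ gives $\int_A\sum a_i\le\lambda(A)$. Hence $\sum a_i\le1$.

The function $s\mapsto\Upsilon(sz)$ is minimal at $s=1$, which gives

$$\int z=\sum_i\mu_i\int v_i=\int z\sum_ia_i.$$

Thus (6) holds, and Algorithm B is the scheme (7) with $a_{k,i}=a_i$. By (8), $d_k\ge L^{-1}(\min_i\mu_i)\,\delta_k$. Proposition 3.2 provides a limit with the same marginals as $z$, and hence with the same value of $\Upsilon$. ∎

## 5 The algorithms for measurable families

**5.1** Now let $(\Omega,\mathcal A,\mu)$ be arbitrary. Throughout this section we assume $(F)$ and the following measurability conditions: *$\Sigma$ is countably generated, and $\Sigma_\omega$ is generated by $\pi(\omega,\cdot)$, where $\pi$ is a measurable map from $\Omega\times T$ to a countably generated measurable space $Y$.*

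Martingale convergence along finite partitions generating the $\sigma$-algebra of $Y$ gives versions of $E_\omega x(t)$ that are jointly measurable in $\omega$, $t$, and any parameter on which $x$ depends measurably. We use these versions. After a change on a $\mu$-null set, $v_\omega=E_\omega z$.

The set $Q$ has a countable dense subset and each $Q_\omega$ is closed. Hence, as in [13, Proposition 3.5], there is a set $\Omega_0$ of full measure such that

$$Q\subseteq Q_\omega\quad\text{for all }\omega\in\Omega_0. \tag{16}$$

**5.2** The first method uses exact projections. Let $\omega_1,\omega_2,\dots$ be independent with law $\mu$. Put $m_k=\lceil\log(k+2)\rceil$, choose $i_k$ uniformly from $\{1,\dots,m_k\}$ independently of all other choices, and set

$$x^{k+1}=\Pi_{\omega_{i_k}}x^k. \tag{17}$$

**Theorem.** *Under the assumptions of Section 5.1, the sequence (17) almost surely satisfies $D(\Pi_Qx^0,x^k)\to0$ and $\|x^k-\Pi_Qx^0\|\to0$.*

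**Proof.** Almost surely, for every $x$ in a fixed countable dense subset of $L^1_+$,

$$\frac1n\sum_{i=1}^nH(E_{\omega_i}x,v_{\omega_i})\longrightarrow\int_\Omega H(E_\omega x,v_\omega)\,d\mu(\omega).$$

By (2), both sides are 1-Lipschitz in $x$ for the metric $H$, so the convergence holds for all $x$. Together with (16), this shows that $\bigcap_iQ_{\omega_i}=Q$ almost surely.

Fix such a sample. Apply Proposition 3.2 with $I_k=\{1,\dots,m_k\}$, $J_k=\{i_k\}$ and weight one. Averaging (8) over the indices gives $\mathbb Ed_k\ge\mathbb E\delta_k/m_k$. Hence $\sum\delta_k/m_k<\infty$ almost surely. Since $\sum_{k\ge1}1/(km_k)=\infty$, we get $\liminf k\delta_k=0$. Proposition 3.2 and Lemmas 2.2 and 2.3 complete the proof. ∎

**5.3** To average over all of $\Omega$, or to sample without storing earlier sets, we replace trimming by a cap. Fix $M\in(1,\infty)$. In the rest of this section, $C$ denotes constants depending only on $M$.

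**Lemma.** *Let $u,v,u'\ge0$, with $u>0$ if $v>0$, and put $s=\min(v/u,M)$ and $e=(\sqrt v-\sqrt u)^2$. Then*

$$0\le v-us\le Ce,\qquad u'(s^2-1)\le2(v-u)+Ce+C(\sqrt{u'}-\sqrt v)^2. \tag{18}$$

**Proof.** We claim that each of

$$v-us,\qquad v(s^2-1)-2(v-u),\qquad v(s^2-1)^2$$

is at most $Ce$. If $v\le Mu$, they equal $0$, $u(s-1)^2(s+2)$ and $us(s+1)^2(s-1)^2$, while $u(s-1)^2=(\sqrt s+1)^2e$. If $v>Mu$, they are at most $M^4v$, while $v\le(1-M^{-1/2})^{-2}e$. This proves the claim.

With $\eta=\sqrt{u'}-\sqrt v$, we also have

$$(u'-v)(s^2-1)=(\eta^2+2\eta\sqrt v)(s^2-1)\le M^2\eta^2+v(s^2-1)^2.$$

Together with the claim, this gives (18). ∎

**5.4** For each $k$, let $\mu_k$ be either $\mu$ itself or the empirical measure of finitely many fresh independent draws from $\mu$. This choice and the sample sizes are fixed in advance.

**Capped Algorithm B.** *Starting from $x^0$, set*

$$x^{k+1}=\int_\Omega\min\big(\Pi_\omega x^k,\,Mx^k\big)\,d\mu_k(\omega). \tag{19}$$

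**Theorem.** *Under the assumptions of Section 5.1, the sequence (19) is almost surely well-defined, and there is a random point $x^*\in Q$ such that*

$$\mathbb ED(x^*,x^k)\to0,\qquad D(x^*,x^k)\to0\ \text{ a.s.},\qquad\|x^k-x^*\|\to0\ \text{ a.s.}$$

*If every step uses a single draw, then $x^*=\Pi_Qx^0$ almost surely.*

**Proof.** Put $s_{k,\omega}=\min(v_\omega/E_\omega x^k,M)$ and $g_k=\int_\Omega s_{k,\omega}\,d\mu_k(\omega)$, so that $x^{k+1}=x^kg_k$. Define

$$\delta_k=\int_\Omega H(E_\omega x^k,v_\omega)^2d\mu(\omega),\qquad\gamma_k=\int z-\int x^k.$$

(I) *Summability.* Almost surely all draws lie in $\Omega_0$. Lemma 2.2 and Jensen's inequality then give, simultaneously for all $y\in Q$,

$$D(y,x^{k+1})+c_M\int_\Omega H(E_\omega x^k,v_\omega)^2d\mu_k(\omega)\le D(y,x^k). \tag{20}$$

Taking $y=z$ shows inductively that the iterates are well-defined, and that $\sum\mathbb E\delta_k<\infty$. The first inequality in (18) gives

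$$\gamma_{k+1}\ge0,\qquad\mathbb E\gamma_{k+1}\le C\,\mathbb E\delta_k. \tag{21}$$

(II) *Replacing the draws by their law.* A late iterate depends on the earlier draws. Thus a small value of $\delta_n$ does not directly control its residuals at those particular draws. The following inequality avoids them.

Let $\mathcal F_k$ be generated by the draws made before step $k$. For $t\in T$ put

$$q_k(t)=\int_\Omega s_{k,\omega}(t)^2\,d\mu(\omega).$$

This variable is $\mathcal F_k$-measurable, and $\mathbb E[g_k(t)^2\mid\mathcal F_k]\le q_k(t)$. Fix $1\le l<n$ and set

$$G=\sum_{k=l}^{n-1}(q_k-1),\qquad Z=e^{-G}\prod_{k=l}^{n-1}g_k^2.$$

Since $qe^{1-q}\le1$, successive conditioning gives $\mathbb E[Z(t)\mid\mathcal F_l]\le1$.

On $\{x^n>0\}$, apply $\log a\le a-1$ with $a=e^{-G}x^n/x^l$. This gives

$$x^n\log(x^n/x^l)\le x^nG+x^lZ-x^n,$$

which also holds where $x^n=0$. Integrating and taking expectations, we find

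$$\mathbb ED(x^n,x^l)\le\mathbb E\int x^nG+2\,\mathbb E\int(x^l-x^n)\le\mathbb E\int x^nG+2\,\mathbb E\gamma_n. \tag{22}$$

(III) *Convergence.* Apply the second inequality in (18) with $u=E_\omega x^k$, $v=v_\omega$ and $u'=E_\omega x^n$. It yields

$$\int x^n(q_k-1)=\int_\Omega\int(E_\omega x^n)(s_{k,\omega}^2-1)\,d\lambda\,d\mu(\omega)\le2\gamma_k+C\delta_k+C\delta_n.$$

Together with (21) and (22), this gives

$$\mathbb ED(x^n,x^l)\le C\sum_{k\ge l-1}\mathbb E\delta_k+Cn\,\mathbb E\delta_n. \tag{23}$$

Let $n\to\infty$ along a subsequence on which $n\,\mathbb E\delta_n\to0$. As in stage (III) of Proposition 3.2, (23) shows that $\{\sqrt{x^l}\}$ is a Cauchy sequence in $L^2(\mathbb P\otimes\lambda)$. Write its limit as $\sqrt{x^*}$. By (2) and $\mathbb E\delta_n\to0$, we have $x^*\in Q$ almost surely. Fatou's lemma in (23) gives $\mathbb ED(x^*,x^l)\to0$.

By (20), the sequence $D(x^*,x^l)$ is almost surely nonincreasing, so it tends to zero almost surely. Norm convergence follows from (2). For single draws, Lemmas 2.2 and 2.3 identify the limit. ∎

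## 6 Comments and Applications

**6.1** Our proofs use the fact that a marginal determines the integrals of all functions of a multiplier. General linear constraints lack this property, and for them the conclusion fails. Call a set of probability densities a *closed linear family* if it is defined by equations $\int hx=c$ with bounded functions $h$.

**Theorem.** *There exist a countable probability space $T$, two closed linear families $Q_1,Q_2$ containing the constant $1$, and a positive density $x^0$ taking finitely many values, such that the alternating entropic projections of $x^0$ exist and diverge at every point of $T$. There also exist such data for which they converge in norm to a point that does not minimize $D(\cdot,x^0)$ over $Q_1\cap Q_2$.*

The construction exploits the fact that $x^k\to x$ does not imply $D(x,x^k)\to0$. The role of this implication in finite dimension is discussed in [18].

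**Proof.** Let $T=\{0,1\}\times\{0,1,2,\dots\}\times\{1,2,3\}$, and give the point $(c,j,a)$ mass $\varepsilon_j=2^{-j}/12$. We call $c$ its sheet and $(c,j)$ its block. Let $z^c$ be the density equal to $2$ on sheet $c$ and to zero elsewhere.

Choose any numbers $\sigma_k\in[-\frac12,\frac12]$ with $\sum(\sigma_k-\sigma_{k-1})^2<\infty$, and put $\tau_k^c=1+(-1)^c\sigma_k$. With parameters $\eta_k^c\in(0,1)$ to be determined, define probability densities

$$x^k(c,j,\cdot)=\tau_k^c\cdot\begin{cases}(\eta_k^c,\ 2-\eta_k^c,\ 1)&\text{if }j=k,\\ (\varepsilon_j,\ \varepsilon_j,\ 3-2\varepsilon_j)&\text{if }j=k-1,\\ (1,1,1)&\text{otherwise.}\end{cases}$$

Terms with a negative block index are omitted below.

(I) *Choice of the parameters.* We arrange that, for some numbers $\ell_k\ge2$,

$$\int z^c\log x^k=-\ell_k\quad(c=0,1),\qquad\ell_{k-1}-\ell_k=D(x^k,x^{k-1})\quad(k\ge1). \tag{24}$$

The first equation reads

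$$\log\tau_k^c+2\varepsilon_k\log\big(\eta_k^c(2-\eta_k^c)\big)+2\varepsilon_{k-1}\log\big(\varepsilon_{k-1}^2(3-2\varepsilon_{k-1})\big)=-\ell_k.$$

Its first term lies in $(-1,1)$ and its third in $(-1,0]$. For every $\ell_k\ge2$ it therefore has a unique solution $\eta_k^c\in(0,1)$. This solution depends continuously on $\ell_k$ and satisfies $\varepsilon_k\log(1/\eta_k^c)\le\ell_k$.

Suppose that $x^{k-1}$ has been chosen in this way, with $2\le\ell_{k-1}\le\ell_0$. Estimate separately the change of the factors $\tau^c$ and the changes in the blocks $j=k,k-1,k-2$. For all values of $\eta_k^c$, this gives

$$D(x^k,x^{k-1})\le b_k:=2(\sigma_k-\sigma_{k-1})^2+4\varepsilon_k+2\varepsilon_{k-1}(\ell_0+4)+4\varepsilon_{k-2}\log\frac1{\varepsilon_{k-2}}.$$

Here $\sum_{k\ge1}b_k=\ell_0/3+\beta$, with $\beta<\infty$ independent of $\ell_0$. Fix $\ell_0$ so large that $\ell_0-\sum b_k\ge2$.

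At step $k$, for $d\in[0,b_k]$, set $\ell_k=\ell_{k-1}-d$ and solve the first equation in (24). The map $d\mapsto D(x^k,x^{k-1})$ is continuous from $[0,b_k]$ into itself. Take $d_k$ to be a fixed point. This establishes (24) by induction.

(II) *The linear families.* The function $h_k=\log(x^k/x^{k-1})$ takes finitely many values. By (24),

$$\int h_kz^0=\int h_kz^1=\int h_kx^k=d_k.$$

We claim that $\int h_kx^n=d_k$ also when $|n-k|\ge2$. The density $\bar x^n=(\tau_n^0z^0+\tau_n^1z^1)/2$ satisfies this equation, and $x^n-\bar x^n$ is supported on the blocks with $j=n$ or $j=n-1$. For $j=n$, this difference is a multiple of $(1,-1,0)$, while the first two values of $h_k$ coincide. For $j=n-1$, it has sum zero, while $h_k$ is constant on the block. This proves the claim.

For $i=1,2$, let $Q_i$ consist of the probability densities $y$ with $\int h_ky=d_k$ for all $k\ge1$ such that $k\equiv i\pmod 2$. Both families contain $1=(z^0+z^1)/2$. If $k\ge1$ and $k\equiv i$, then $x^k\in Q_i$ and

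$$D(y,x^{k-1})=D(y,x^k)+d_k\qquad(y\in Q_i).$$

Thus $x^k$ is the entropic projection of $x^{k-1}$ onto $Q_i$.

(III) *Behavior of the sequence.* We have $x^k(c,j,a)=\tau_k^c$ for $k\ge j+2$, and $\|x^k-\bar x^k\|\to0$. The choice $\sigma_k=\frac12\sin\log(k+1)$ gives divergence at every point. The choice $\sigma_k=\frac12$ gives convergence to $\bar x=\bar x^0$, whereas

$$D(\bar x,x^0)=\int\bar x\log\bar x+\ell_0>\ell_0=D(1,x^0).\qquad∎$$

In this example $x^0\in Q_2$. The sequence is therefore also the one generated by Algorithm A of [4], with the negentropy and the constraint functions $\operatorname{dist}(\cdot,Q_i)$.

**6.2** Hypothesis $(F)$ cannot be weakened to the existence of a solution that is absolutely continuous with respect to the initial point.

**Proposition.** *There is a problem with two marginals, solved by the constant $1$, and an initial point with $0<x^0\le1$, for which IPFP does not converge weakly.*

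**Proof.** Let $T=(\mathbb R/\mathbb Z)\times\{0,1\}$ with the uniform measure, and let $\alpha$ be irrational. Let $\Sigma_1$ and $\Sigma_2$ be generated by $(t,c)\mapsto t$ and $(t,c)\mapsto t+c\alpha$, and let $v_1=v_2=1$. By ergodicity of the rotation, the solutions are the functions equal to constants $2-s$ and $s$ on the two circles, with $0\le s\le2$.

If $\log y$ is bounded, Theorem 4.1 shows that IPFP started at $y$ converges to the solution with

$$\log\frac s{2-s}=\Lambda(y):=\int_0^1\log\frac{y(t,1)}{y(t,0)}\,dt.$$

For every positive initial point and $k\ge1$, the $k$-th iterate is bounded by $2$. Its values over $t$ depend only on the initial values over $t+i\alpha$, $|i|\le k$.

Start with $y_0=1$ and $k_0=0$. Obtain $y_j$ from $y_{j-1}$ by multiplying it by a constant in $(0,1)$ on an arc of length $2^{-j}/(2k_{j-1}+1)$ in one of the circles. Choose the circle and the constant so that $\Lambda(y_j)=(-1)^j$. Then choose $k_j>k_{j-1}$ so that the $k_j$-th iterate from $y_j$ is within $2^{-j}$ of its limit.

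By the Borel–Cantelli lemma, $x^0=\lim y_j$ is positive. The $k_j$-th iterates from $x^0$ and $y_j$ differ on a set of measure at most $2^{-j}$. Hence $x^{k_j}$ has different norm limits along even and odd $j$. ∎

**6.3** Theorem 4.1 applies to entropic optimal transport and to the static Schrödinger problem.

**Corollary.** *Let $R$ be a probability measure on a product of $m$ measurable spaces, and let $\nu_1,\dots,\nu_m$ be probability measures on the factors. Suppose that some coupling of $\nu_1,\dots,\nu_m$ has finite entropy relative to $R$. Then the Sinkhorn iterates $R_k$ started at $R$ converge in total variation to the coupling $P^*$ of least relative entropy. The entropy of $P^*$ relative to $R_k$ tends to zero.*

**Proof.** Take $\lambda=R$, $x^0=1$ and the coordinate $\sigma$-algebras in Theorem 4.1(a). ∎

The measure $R$ may be singular with respect to every product measure, and the existence of Schrödinger potentials is not assumed.

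**6.4** For a nonnegative Lebesgue integrable function $x$ on $\mathbb R^n$, $n\ge2$, and a unit vector $\omega$, write $X_\omega x(t)=\int_{\mathbb R}x(t+s\omega)\,ds$. The distance $D$ and the multipliers in (1) depend only on the measures involved. We may therefore take a Gaussian measure for $\lambda$ and express the results through Lebesgue densities.

Let $z\ge0$ be an integrable image with $D(z,x^0)<\infty$. If finitely many of the functions $X_\omega z$ are known, Theorem 4.1 shows that the cyclic corrections $x\mapsto x\,X_\omega z/X_\omega x$ converge in $L^1$ to the reconstruction of least entropy relative to $x^0$. This is the maximum entropy reconstruction considered by Minerbo [16].

If instead the directions $\omega_k$ are independent and uniform on the sphere, Theorem 5.4 applies to

$$x^{k+1}=x^k\cdot\min\Big(\frac{X_{\omega_k}z}{X_{\omega_k}x^k},\,M\Big).$$

By the Fourier slice theorem, $Q=\{z\}$. Thus $x^k\to z$ in $L^1$ almost surely, without smoothness, boundedness or support conditions on $z$.

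**6.5** We make no claim about Algorithm B without the cap when $\Omega$ is infinite. That iteration is a form of the EM algorithm for integral equations studied in [19]. We have also not decided whether the domination condition in Theorem 4.2 can be removed, and our results give no rate of convergence for the iterates.

## References

[1] Bhattacharya, B., An iterative procedure for general probability measures to obtain I-projections onto intersections of convex sets, *Ann. Statist.*, 34, 2006, 878–902.

[2] Butnariu, D., Censor, Y. and Reich, S., Iterative averaging of entropic projections for solving stochastic convex feasibility problems, *Comput. Optim. Appl.*, 8, 1997, 21–39.

[3] Butnariu, D. and Flåm, S.D., Strong convergence of expected-projection methods in Hilbert spaces, *Numer. Funct. Anal. Optim.*, 16, 1995, 601–636.

[4] Butnariu, D., Iusem, A.N. and Burachik, R.S., Iterative methods of solving stochastic convex feasibility problems and applications, *Comput. Optim. Appl.*, 15, 2000, 269–307.

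[5] Carlier, G., On the linear convergence of the multimarginal Sinkhorn algorithm, *SIAM J. Optim.*, 32, 2022, 786–794.

[6] Csiszár, I., I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.*, 3, 1975, 146–158.

[7] Csiszár, I. and Tusnády, G., Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. 1, 1984, 205–237.

[8] Deming, W.E. and Stephan, F.F., On a least squares adjustment of a sampled frequency table when the expected marginal totals are known, *Ann. Math. Statist.*, 11, 1940, 427–444.

[9] Di Marino, S. and Gerolin, A., An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm, *J. Sci. Comput.*, 85, 2020, article 27.

[10] Ghosal, P. and Nutz, M., On the convergence rate of Sinkhorn's algorithm, arXiv:2212.06000.

[11] Hanke, M., Neubauer, A. and Scherzer, O., A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, *Numer. Math.*, 72, 1995, 21–37.

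[12] Jones, L.K., On a conjecture of Huber concerning the convergence of projection pursuit regression, *Ann. Statist.*, 15, 1987, 880–882.

[13] Kostic, V. and Salzo, S., The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704.

[14] Kullback, S., Probability densities with given marginals, *Ann. Math. Statist.*, 39, 1968, 1236–1243.

[15] Léger, F., A gradient descent perspective on Sinkhorn, *Appl. Math. Optim.*, 84, 2021, 1843–1855.

[16] Minerbo, G., MENT: A maximum entropy algorithm for reconstructing a source from projection data, *Comput. Graphics Image Process.*, 10, 1979, 48–68.

[17] Nutz, M. and Wiesel, J., Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm, *Ann. Probab.*, 51, 2023, 699–722.

[18] Pauwels, E., On the nature of Bregman functions, arXiv:2302.02689.

[19] Resmerita, E., Engl, H.W. and Iusem, A.N., The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis, *Inverse Problems*, 23, 2007, 2575–2588.

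[20] Rüschendorf, L., Convergence of the iterative proportional fitting procedure, *Ann. Statist.*, 23, 1995, 1160–1174.

[21] Seldin, Y., Laviolette, F., Cesa-Bianchi, N., Shawe-Taylor, J. and Auer, P., PAC-Bayesian inequalities for martingales, *IEEE Trans. Inform. Theory*, 58, 2012, 7086–7093.
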